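# Matching the dual bound of the best branch-and-bound tree for sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual bounds for sparse principal component analysis (SPCA) come from convex relaxations combined with branching, and their quality depends on how one branches. We show that one algorithm competes with every choice of branching, on every covariance matrix. We consider trees with $N$ leaves that split the unit sphere into arbitrary sets and may also branch on the support. Each leaf uses the exact lifted convex hull of its set, together with a fixed list of standard sparsity inequalities. For an $n\times n$ matrix and fixed $\delta>0$, our algorithm solves $n^{O(\log nN)}$ convex programs and returns a dual bound that is at most $1+\delta$ times the bound of every such tree. We also use one semidefinite program to construct a polynomial-size convex integer program with $O(\log n\cdot\log nN)$ binary variables. Its bound is within a factor $1+\delta$ of all such trees that use only $\ell_1$-type inequalities, and within $2+\delta$ of the others. Both results rest on a lower bound on tree size that holds matrix by matrix, with no assumption on the spectrum or on the sparsity level.

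## 1. Introduction

Let $A\ne0$ be an $n\times n$ positive semidefinite matrix, with $n\ge2$, and let $1\le k\le n$. The sparse principal component problem is
$$\lambda^k(A)=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.\tag{SPCA}$$
It is NP-hard to approximate within some constant factor [7]. Heuristics supply feasible solutions, but to certify their quality one needs dual bounds, that is, upper bounds on $\lambda^k(A)$.

Such bounds are obtained in three main ways. One may solve a semidefinite programming (SDP) relaxation [9, 8]. One may branch on the support of $x$ [5, 6, 13]. Dey, Mazumder and Wang [10] proposed a third way. They replace sparsity by an $\ell_1$ constraint, shift $A$ by a primal bound $\lambda$, and branch on the eigenvectors whose eigenvalues exceed $\lambda$. Their convex integer program (IP) is small when there are few such eigenvalues, and they observe that neither its bound nor the SDP bound dominates the other. Branching on dense directions is also used in general nonconvex quadratic programming [17].

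Once dense directions are allowed, there is a continuum of possible formulations. This raises a basic question: for a given matrix, how good a bound can any branching scheme of a given size produce, and can one compute a bound that good?

For general integer programs, such questions are intractable. Selecting a best disjunction is NP-hard [14], and the size of a smallest tree is hard to approximate [12]. For tree-like resolution, Beame and Pitassi [4] compete with a tree of size $N$ in time $n^{O(\log N)}$. They do so by enumerating the $n$ branching candidates, which is impossible here. The known guarantees for SPCA are of a different kind. They give worst-case ratios [7, 13], or they are good for particular matrices, such as those with few large eigenvalues [15, 10].

We answer the question up to a factor $1+\delta$ in the bound and a quasi-polynomial overhead in size. The trees that we compete with are allowed more than a solver can do: their sets need not be polyhedral or computable, and exact convex hulls cost them nothing. Their restriction is that they learn about sparsity only by fixing support variables and through a fixed list of inequalities. Some restriction is needed, since $x^\top Ax\le\lambda^k(A)$ is itself a valid inequality. We know of no earlier guarantee of this kind for SPCA.

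## 2. Main results

We write $\langle A,X\rangle=\operatorname{tr}(A^\top X)$ and denote row $i$ of $X$ by $X_i$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the spectral norm. The vector $\operatorname{diag}X$ is the diagonal of $X$, and $\operatorname{Diag}(v)$ is the diagonal matrix with diagonal $v$. The vector $v^2$ has entries $v_i^2$, and $\tau_k(v)$ is the sum of the $k$ largest entries of $v$. We use $0/0=0$. Let
$$Z_k=\Big\{z\in[0,1]^n:\sum_iz_i\le k\Big\},\qquad K=\Big\{x:\sum_i x_i^2/z_i\le1\text{ for some }z\in Z_k\Big\}.$$

The support function of $K$ is $\tau_k(w^2)^{1/2}$, so $K$ is the convex hull of the feasible set of (SPCA); see [1]. In particular, every $x\in K$ satisfies $\|x\|_2\le1$, $\|x\|_1\le\sqrt k$ and $x^\top Ax\le\lambda^k(A)$.

Section 2.1 defines the trees and states the main theorem. Section 2.2 gives the lower bound behind it. Section 2.3 constructs the convex IP.

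### 2.1 Competing with every tree

A *tree* $\mathcal T$ with $N$ leaves is a list of pairs $(E_\ell,O_\ell)$, $\ell\in[N]$, where $E_\ell$ is a Borel subset of the unit sphere and $O_\ell\subseteq[n]$. We require that
$$\text{every unit vector }y\text{ satisfies }y\in E_\ell\text{ and }O_\ell\subseteq\operatorname{supp}(y)\text{ for some }\ell.\tag{1}$$

The leaves of a branch-and-bound tree, including the pruned ones, have this property if each node does one of two things:

- It covers its set by arbitrary Borel subsets.
- It branches on a support variable. One child imposes $y_i=0$, and the other adds $i$ to the set $O$ of indices fixed to one.

The basic relaxation of leaf $\ell$ is
$$\begin{aligned}\sup\ &\langle A,X\rangle\\ \text{s.t. }&(x,X)\in\operatorname{conv}\{(y,yy^\top):y\in E_\ell\},\\ &z\in Z_k,\qquad z_i=1\ \ (i\in O_\ell),\\ &\textstyle\sum_ix_i^2/z_i\le1,\qquad\|X\|_1\le k.\end{aligned}\tag{Leaf}$$
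It can be strengthened by
$$x_i^2\le X_{ii}z_i,\quad\|X_i\|_2^2\le X_{ii}z_i,\quad\|X_i\|_1^2\le kX_{ii}z_i\quad(i\in[n]),\qquad X\preceq k\operatorname{Diag}(\operatorname{diag}X).\tag{Cuts}$$
For these inequalities see [11, 6, 13, 8].

Let $\mathrm{UB}_1(\mathcal T)$ be the largest value of (Leaf) over the leaves. Let $\mathrm{UB}(\mathcal T)$ be the same quantity with (Cuts) added. A feasible $y$ for (SPCA), together with $yy^\top$ and the indicator of its support, satisfies all constraints of the leaf given by (1). Hence
$$\lambda^k(A)\le\mathrm{UB}(\mathcal T)\le\mathrm{UB}_1(\mathcal T).$$

**Proposition 1.** *The SDP bound of [9] is at least $\mathrm{UB}_1(\mathcal T)$ for a tree with one leaf. The bound of the convex IP of [10], with $r$ eigenvectors and $q$ intervals for each, is at least $\mathrm{UB}_1(\mathcal T)$ for a tree with $(q+2)^r$ leaves.*

Proposition 1 is verified in Appendix A. Our main result is the following.

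**Theorem 1.** *There is a deterministic algorithm that, given $A$, $k$, $N$ and $\delta\in(0,1)$, solves at most*
$$\exp\big(O(\delta^{-8}\log n\cdot\log nN)\big)$$
*convex programs of size polynomial in $n$ and $1/\delta$, and returns a number $U$ such that*
$$\lambda^k(A)\le U\le(1+\delta)\,\mathrm{UB}(\mathcal T)\quad\text{for every tree }\mathcal T\text{ with at most }N\text{ leaves.}$$

Theorem 1 is proved in Section 4. Throughout, we count convex programs and assume that they are solved exactly. The constants are large, and we make no claim about practical performance. We do not know whether the overhead can be made polynomial. The theorem also does not cover stronger leaf relaxations, such as higher levels of the Lasserre hierarchy.

### 2.2 What a small tree cannot exclude

For the rest of the paper, set
$$\varepsilon=\delta/1000,\qquad L=\ln(4N),\qquad t=64L/\varepsilon^6,$$
and define the compact convex set
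$$\mathcal L=\{\Sigma\succeq0:\ \|\Sigma\|_1\le\varepsilon^2k,\ \ t\Sigma\preceq\operatorname{Diag}(z)\text{ for some }z\in Z_k\}.$$

We call $(x,\Sigma)$ a *pair* if $x\in K$, $\Sigma\in\mathcal L$ and $\|x\|_2^2+\operatorname{tr}\Sigma\le1$. Its *value* is $x^\top Ax+\langle A,\Sigma\rangle$. A pair is *strong* if some vector $d$ satisfies
$$d\ge x^2+\operatorname{diag}\Sigma,\qquad\sum_id_i\le1,\qquad\sum_ix_i^2/d_i\le k.\tag{2}$$

Let $V_1$ be the largest value of a pair and $V$ the largest value of a strong pair. Both are attained, by compactness. An optimal solution of (SPCA) with $\Sigma=0$ is a strong pair, so $\lambda^k(A)\le V\le V_1$.

**Theorem 2.** *Every tree $\mathcal T$ with at most $N$ leaves satisfies*
$$\mathrm{UB}_1(\mathcal T)\ge(1-40\varepsilon)V_1\qquad\text{and}\qquad\mathrm{UB}(\mathcal T)\ge(1-40\varepsilon)V.$$

The proof, in Section 3, turns a pair into a Gaussian vector. This vector is typically dense. However, its moments satisfy the sparsity inequalities, and they still do after conditioning on any event of probability about $1/N$. Some leaf captures such an event.

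The pairs with $x=0$ give the semidefinite program
$$\Lambda=\max\{\langle A,\Sigma\rangle:\ \Sigma\in\mathcal L,\ \operatorname{tr}\Sigma\le1\}.\tag{3}$$
These pairs are strong, so $0<\Lambda\le V$. Thus one SDP certifies that no tree with $N$ leaves can prove a bound below $(1-40\varepsilon)\Lambda$.

### 2.3 From the lower bound to a convex integer program

The model of [10] approximates a shifted objective. With $K$ as the feasible region, the shifted problem is
$$F(\lambda)=\max_{x\in K}\ \lambda+x^\top(A-\lambda I)x.$$
The function $F$ is nondecreasing, and for $\lambda\ge0$,
$$\max\{\lambda^k(A),\lambda\}\le F(\lambda)\le\lambda^k(A)+\lambda.$$

We keep this objective, but choose the shift and the nonconvex part from the dual of (3). For $G\succeq0$ and symmetric $W$, let
$$\operatorname{cost}(G,W)=\tau_k(\operatorname{diag}G)/t+\varepsilon^2k\|W\|_\infty.$$

**Lemma 1.** *For every symmetric $B$,*
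$$\max_{\Sigma\in\mathcal L}\langle B,\Sigma\rangle=\min\{\operatorname{cost}(G,W):B\preceq G+W,\ G\succeq0\}.$$
*Moreover, $\Lambda=\min\{\lambda+\operatorname{cost}(G,W):A\preceq\lambda I+G+W,\ \lambda\ge0,\ G\succeq0\}$.*

The next lemma says that a quadratic form of small cost can be linearized on $K$ with few pieces. Put
$$m=\lceil8t/\varepsilon+32\ln(8n)/\varepsilon^6\rceil=O(\delta^{-7}\log nN).$$

**Lemma 2.** *Let $\beta>0$, $\operatorname{cost}(G,W)\le2\beta$ and $M=G+W$. There is an explicit set $\mathcal A=-\mathcal A$ of $2n+1$ vectors with $K\subseteq\operatorname{conv}\mathcal A$ and the following property. Let $P$ be the set of averages of $m$ elements of $\mathcal A$, with repetition allowed. Call $p\in P$ compatible with $x$ if $|u^\top W(x-p)|\le\varepsilon\beta$ for all $u\in\mathcal A$. Then, for every $x\in K$:*

*(a) some compatible $p$ satisfies $(x-p)^\top M(x-p)\le3\varepsilon\beta$;*

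*(b) every compatible $p$ satisfies $(x-p)^\top M(x-p)\ge-2\varepsilon\beta$.*

Both lemmas are proved in Appendix B. Lemma 2 is an application of Maurey's sampling argument [16]; see [3] for similar algorithmic uses. The model is built as follows.

- **Step 0.** Compute an optimal $(\lambda,G,W)$ in the second part of Lemma 1.
- **Step 1.** Put $M=G+W$ and $R=\lambda I+M-A\succeq0$. The shifted objective is $\lambda+x^\top Mx-x^\top Rx$, and its last term is concave.
- **Step 2.** Apply Lemma 2 with $\beta=\Lambda$. Replace $x^\top Mx$ by its linearization $p^\top M(2x-p)$ at a compatible point $p$.
- **Step 3.** Give the elements $u\in\mathcal A$ distinct codes $\kappa(u)\in\{0,1\}^{\lceil\log_2(2n+1)\rceil}$, and select each of the $m$ summands of $p$ by its code, as in [19].

With $C=3\max_{u,u'\in\mathcal A}|u^\top Mu'|$, we obtain
$$\begin{aligned}\max\ &\lambda+3\varepsilon\Lambda-x^\top Rx+\tfrac1m\textstyle\sum_{j,u}\xi_{ju}\\ \text{s.t. }&\textstyle\sum_ix_i^2/z_i\le1,\quad z\in Z_k,\\ &\textstyle\pi\ge0,\quad\sum_u\pi_{ju}=1,\quad\sum_u\pi_{ju}\kappa(u)=w_j,\quad w_j\text{ binary},\\ &\textstyle p=\frac1m\sum_{j,u}\pi_{ju}u,\quad|u^\top W(x-p)|\le\varepsilon\Lambda,\\ &\xi_{ju}\le C\pi_{ju},\quad\xi_{ju}\le u^\top M(2x-p)+C(1-\pi_{ju}),\end{aligned}\tag{Split-IP}$$
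where $j\in[m]$ and $u\in\mathcal A$. This is a mixed-integer second-order cone program. It has no matrix variable.

**Theorem 3.** *The model (Split-IP) has $O(mn)$ variables and constraints, and $O(\delta^{-7}\log n\cdot\log nN)$ of its variables are binary. Its value $U$ satisfies $\lambda^k(A)\le U\le F(\Lambda)+5\varepsilon\Lambda$. For every tree $\mathcal T$ with at most $N$ leaves,*
$$U\le(1+\delta)\,\mathrm{UB}_1(\mathcal T)\qquad\text{and}\qquad U\le(2+\delta)\,\mathrm{UB}(\mathcal T).$$

Theorem 3 is proved in Section 4. By Proposition 1, the choice $N=(q+2)^r$ gives one model that is as strong as both the SDP and the convex IP of [10], up to the factor $1+\delta$.

The number $\Lambda$ takes over the role that the eigenvalue $\lambda_{r+1}$ plays in [15, 10], and it can be far smaller.

**Proposition 2.** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. Then $\Lambda\le\lambda_{r+1}+r\lambda^k(A)/t$ for $0\le r<n$, and $\Lambda\le\tau_k(\operatorname{diag}A)/t$.*

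The proof is in Appendix A. For example, let $A$ be block diagonal with $\sqrt n$ all-ones blocks of size $\sqrt n>k$. Then $\sqrt n$ eigenvalues exceed $\lambda^k(A)=k$, and the model of [10] branches on all of them. In contrast, $\Lambda\le k/t$. So for fixed $\delta$ and $N=1$, (Split-IP) is within a factor $1+\delta$ of the optimum and has $O(\log^2n)$ binary variables.

## 3. Proof of Theorem 2

We begin with a standard consequence of Gaussian concentration.

**Lemma 3.** *Let $g\sim\mathcal N(0,\Sigma)$, let $\mathcal E$ be an event of probability at least $e^{-L}$, and let $Y=\mathbb E[gg^\top\mid\mathcal E]$. For symmetric $B$ and $H=\Sigma^{1/2}B\Sigma^{1/2}$,*
$$|\langle B,Y-\Sigma\rangle|\le3\sqrt L\,\|H\|_F+4L\|H\|.$$

*Proof.* We may assume $H\neq0$. Let $h_i$ be the eigenvalues of $H$, and let $\psi=g^\top Bg-\langle B,\Sigma\rangle$. For $0<s\le1/(4\|H\|)$,
$$\ln\mathbb Ee^{s\psi}=\sum_i\Big(-sh_i-\tfrac12\ln(1-2sh_i)\Big)\le2s^2\|H\|_F^2.$$
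Jensen's inequality gives
$$s\,\mathbb E[\psi\mid\mathcal E]\le\ln\mathbb E[e^{s\psi}\mid\mathcal E]\le L+2s^2\|H\|_F^2.$$
Take $s=\min\{\sqrt{L/2}/\|H\|_F,\ 1/(4\|H\|)\}$, and repeat the argument for $-B$. ∎

*Proof of Theorem 2.* Suppose first that $k\le\varepsilon t$. Every $\Sigma\in\mathcal L$ satisfies
$$\langle A,\Sigma\rangle\le\tau_k(\operatorname{diag}A)/t\le\varepsilon\lambda^k(A).$$
So $V_1\le(1+\varepsilon)\lambda^k(A)$, and both claims follow from $\mathrm{UB}(\mathcal T)\ge\lambda^k(A)$.

From now on assume
$$k>\varepsilon t=64L/\varepsilon^5.$$
We prove the two claims together. For the first, let $v=V_1$ and start from an optimal pair. For the second, let $v=V$ and start from an optimal strong pair.

**Step 1: avoiding leaves with many fixed indices.** Form a random set $J$ by keeping each index independently with probability $1-\varepsilon$. Restrict the pair to $J$ by setting all other entries, rows and columns to zero. The result is again a pair, and it is strong if the original one was. Its value is therefore at most $v$.

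For $S\succeq0$, the expected restriction of $S$ is
$$(1-\varepsilon)^2S+\varepsilon(1-\varepsilon)\operatorname{Diag}(\operatorname{diag}S)\succeq(1-2\varepsilon)S.$$
So the expected value of the restricted pair is at least $(1-2\varepsilon)v$. We have three bad events:

- The value is below $(1-4\varepsilon)v$. By Markov's inequality, this has probability at most $1/2$.
- Some $O_\ell$ with $|O_\ell|>\varepsilon k$ lies in $J$. This has probability at most $Ne^{-\varepsilon^2k}\le1/4$.
- $|J|<n/2$. This has probability at most $2\varepsilon$.

Fix a set $J$ for which none of them occurs, and call the restricted pair $(x^\circ,\Sigma^\circ)$. Choose $z^\circ\in Z_k$, supported on $J$, with $t\Sigma^\circ\preceq\operatorname{Diag}(z^\circ)$. For the second claim, let $d^\circ$ satisfy (2) and be supported on $J$. For the first, let $d^\circ=(x^\circ)^2+\operatorname{diag}\Sigma^\circ$. All vectors and matrices constructed below vanish outside $J$.

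**Step 2: the Gaussian vector.** Let $\rho=15\varepsilon$ and $\theta=8/(\varepsilon^2t)$, so that
$$8L\theta=\varepsilon^4,\qquad\theta k\ge2.$$
The vector $s^\circ=d^\circ-(1-\rho)(x^\circ)^2-\operatorname{diag}\Sigma^\circ$ is nonnegative and has sum at most $1$. Hence the set $I_1=\{i:s_i^\circ>1/(\varepsilon k)\}$ has at most $\varepsilon k$ elements. Let $s$ equal $s^\circ$ outside $I_1$ and zero on $I_1$. For $i\in J$, put
$$f_i=(1-\rho)s_i+\frac{\varepsilon z_i^\circ}k+\frac{\|\Sigma_i^\circ\|_1}{\varepsilon k}+\frac c{|J|},$$
and define
$$x=(1-\rho)x^\circ,\qquad\Sigma=(1-\rho)\Sigma^\circ+\operatorname{Diag}(f),\qquad d=x^2+\operatorname{diag}\Sigma.$$
The constant $c$ is chosen so that $\sum_id_i=1$. With $c=0$ this sum is at most $1-\rho+2\varepsilon$, so $0<c\le1$. In particular, $d_i>0$ on $J$.

For a sign vector $\sigma$, the Cauchy–Schwarz inequality gives
$$(\sigma^\top\Sigma_i^\circ)^2\le(\sigma^\top\Sigma^\circ\sigma)\,\Sigma^\circ_{ii}\le k/t^2.$$
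Thus $\|\Sigma^\circ_i\|_1\le\sqrt k/t$. Since $k>\varepsilon t$ and $|J|\ge k/2$, each of the four terms of $f_i$ is at most $1/(\varepsilon^2t)$. So $f_i\le\theta/2$. Also $\sum_if_i\le1\le\theta k/2$. It follows that $z=z^\circ/2+f/\theta$ belongs to $Z_k$. From the definitions,
$$\Sigma\preceq\theta\operatorname{Diag}(z),\qquad z_i\le kd_i/\varepsilon,\qquad\|\Sigma\|_1\le2\varepsilon^2k,\qquad\|\Sigma_i\|_1\le2\varepsilon kd_i.\tag{4}$$
The second and fourth inequalities use the second and third terms of $f_i$, respectively, together with $d\ge f$.

Let $y=x+g$, where $g\sim\mathcal N(0,\Sigma)$.

**Step 3: choosing a leaf.** We have $\mathbb E\|y\|_2^2=1$ and
$$\operatorname{Var}\|y\|_2^2=2\operatorname{tr}\Sigma^2+4x^\top\Sigma x\le4\theta.$$
By Chebyshev's inequality, $|\|y\|_2^2-1|\le\varepsilon$ with probability at least $1/2$. By (1), there is a leaf $\ell$ with $O_\ell\subseteq J$ for which the event
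$$\mathcal E=\big\{\,|\|y\|_2^2-1|\le\varepsilon,\ \ y/\|y\|_2\in E_\ell\,\big\}$$
has probability at least $1/(2N)\ge e^{-L}$. By Step 1, $|O_\ell|\le\varepsilon k$.

Write $\mathbb E'$ for expectation conditioned on $\mathcal E$, and set
$$a=\mathbb E'\|y\|_2^2\in[1-\varepsilon,1+\varepsilon],\qquad\bar x=\frac{\mathbb E'[\|y\|_2\,y]}a,\qquad X=\frac{\mathbb E'[yy^\top]}a.$$
These are the first two moments of $y/\|y\|_2$ under the conditional law reweighted by $\|y\|_2^2/a$. Hence $(\bar x,X)$ satisfies the convex hull constraint of (Leaf). In particular, $\operatorname{tr}X=1$ and $\bar x\bar x^\top\preceq X$.

With $\mu=\mathbb E'g$ and $Y=\mathbb E'[gg^\top]$, we have
$$aX=xx^\top+x\mu^\top+\mu x^\top+Y,\qquad\sqrt{a\,w^\top Xw}\le|w^\top x|+\sqrt{w^\top Yw}\quad\text{for all }w.\tag{5}$$
Lemma 3 with $B=ww^\top$ gives $Y\preceq8L\Sigma$. By (4),
$$\mu\mu^\top\preceq Y\preceq\varepsilon^4\operatorname{Diag}(z)\preceq\varepsilon^3k\operatorname{Diag}(d).\tag{6}$$
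Comparing support functions, we get $\mu\in\varepsilon^2K$.

For symmetric $B$, the first part of (4) gives $\|H\|_F^2=\operatorname{tr}(\Sigma B\Sigma B)\le\theta^2\sum_{i,j}z_iz_jB_{ij}^2$. So Lemma 3 also yields
$$|\langle B,Y-\Sigma\rangle|\le\varepsilon^4\Big(\sum_{i,j}z_iz_jB_{ij}^2\Big)^{1/2}.\tag{7}$$
By symmetrization, (7) holds for all square matrices $B$.

**Step 4: the objective value.** We have $\|A^{1/2}\operatorname{Diag}(z)A^{1/2}\|\le\lambda^k(A)$, because this holds at the vertices of $Z_k$. For $B=A$ it follows that $\|H\|\le\theta\lambda^k(A)$ and $\|H\|_F^2\le\theta\lambda^k(A)\langle A,\Sigma\rangle$. Lemma 3 gives
$$\langle A,Y\rangle\ge(1-\varepsilon)\langle A,\Sigma\rangle-\varepsilon\lambda^k(A).$$
Also $|x^\top A\mu|\le\varepsilon^2\lambda^k(A)$. Since $\lambda^k(A)\le v$,
$$a\langle A,X\rangle\ge(1-\varepsilon)(1-\rho)^2(1-4\varepsilon)v-2\varepsilon v\ge(1-37\varepsilon)v.$$
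Therefore $\langle A,X\rangle\ge(1-40\varepsilon)v$.

**Step 5: the remaining constraints of (Leaf).** Applying (7) to sign matrices gives $\|Y-\Sigma\|_1\le\varepsilon^4k$. By (4) and (5),
$$a\|X\|_1\le\big((1-\rho)^2+4\varepsilon^2+\varepsilon^4\big)k\le(1-\varepsilon)k.$$
So $\|X\|_1\le k$.

By (5) and (6), every $w$ satisfies
$$(w^\top\bar x)^2\le w^\top Xw\le\frac{(1-\rho+\varepsilon^2)^2}{1-\varepsilon}\,\tau_k(w^2)\le(1-\varepsilon)\tau_k(w^2).$$
Thus $\sum_i\bar x_i^2/z_i'\le1-\varepsilon$ for some $z'\in Z_k$. Let $\bar z$ equal $1$ on $O_\ell$ and $(1-\varepsilon)z'$ elsewhere. Then $(\bar x,X,\bar z)$ is feasible for (Leaf). This proves the first claim.

The last two steps treat (Cuts). The pair is now strong.

**Step 6: most diagonal entries survive the conditioning.** Let
$$I_2=\{i\in J:\mathbb E'y_i^2<(1-4\varepsilon)d_i\}.$$
Note that $\mathbb E'y_i^2-d_i=2x_i\mu_i+Y_{ii}-\Sigma_{ii}$. Let $B$ be diagonal, with entries $1/d_i$ on $I_2$ and zero elsewhere. By (4), the matrix $H\succeq0$ of Lemma 3 has $\|H\|\le\varepsilon^3k/(8L)$ and $\operatorname{tr}H\le|I_2|$. By (6), $\sum_i\mu_i^2/d_i\le\varepsilon^3k$. Using $x_i^2\le d_i$, Cauchy–Schwarz and Lemma 3, we obtain
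$$4\varepsilon|I_2|\le2\sqrt{\varepsilon^3k|I_2|}+\frac3{\sqrt8}\sqrt{\varepsilon^3k|I_2|}+\frac{\varepsilon^3k}2.$$
If $|I_2|>\varepsilon k$, the right side is less than $3.2\,\varepsilon|I_2|$, a contradiction. Hence $|I_2|\le\varepsilon k$.

Let $I=I_1\cup I_2\cup O_\ell$ and $Q=J\setminus I$. Then $|I|\le3\varepsilon k$. Define $|w|_Q=(\sum_{i\in Q}w_i^2/d_i)^{1/2}$. For $i\in Q$ we have $d_i\ge(1-\rho)d_i^\circ$ by construction. Together with (2) and the definition of $I_2$, this gives
$$|x|_Q^2\le(1-\rho)k,\qquad X_{ii}\ge(1-5\varepsilon)d_i\quad(i\in Q).\tag{8}$$

**Step 7: the constraints (Cuts).** Let
$$\zeta_i=\max\{|\bar x_i|,\ \|X_i\|_2,\ \|X_i\|_1/\sqrt k\}.$$
The first three families in (Cuts) say that $\zeta_i^2\le X_{ii}\bar z_i$. We always have $\zeta_i^2\le X_{ii}$. Indeed, $\bar x\bar x^\top\preceq X$ and $X^2\preceq X$, and $(\sigma^\top X_i)^2\le(\sigma^\top X\sigma)X_{ii}\le kX_{ii}$ for every sign vector $\sigma$.

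Put $\mu'=\mathbb E'[\|y\|_2\,g]$ and
$$r_i=|\mu_i|+|\mu_i'|+\|Y_i\|_2+\|Y_i\|_1/\sqrt k.$$
We have $a\bar x_i=x_i\,\mathbb E'\|y\|_2+\mu_i'$ and $aX_i=x_i(x+\mu)+\mu_ix+Y_i$. Since $x$ and $x+\mu$ lie in $K$,
$$a\zeta_i\le(1+\varepsilon)|x_i|+r_i.\tag{9}$$

We bound the four parts of $r$ in terms of $\omega=\sqrt{\varepsilon^3k}$.

1. By (6), $|\mu|_Q\le\omega$.
2. Since $\mu'\mu'^\top\preceq aY$, we have $|\mu'|_Q\le2\omega$.
3. On $\mathcal E$ we have $\|g\|_2^2\le5$. So (6) gives $\sum_{i\in J}\|Y_i\|_2^2/d_i\le\omega^2\operatorname{tr}Y\le(3\omega)^2$.
4. The $|\cdot|_Q$-norm of the last part equals $\langle B,Y\rangle$, where $B_{ij}=b_i\operatorname{sign}(Y_{ij})/\sqrt{kd_i}$ for some unit vector $b$ supported on $Q$. By (4),
$$\langle B,\Sigma\rangle^2\le\sum_{i\in Q}\frac{\|\Sigma_i\|_1^2}{kd_i}\le2\varepsilon\|\Sigma\|_1\le4\omega^2.$$
By (7) and (4), $|\langle B,Y-\Sigma\rangle|\le\varepsilon^4\sqrt{k/\varepsilon}\le\omega$. So this norm is at most $3\omega$.

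Hence $|r|_Q\le9\omega\le\varepsilon\sqrt k$. By (8) and (9),
$$\sum_{i\in Q}\frac{\zeta_i^2}{X_{ii}}\le\frac{(\sqrt{1-\rho}+2\varepsilon)^2}{(1-\varepsilon)^2(1-5\varepsilon)}\,k\le\frac{1-10\varepsilon}{1-7\varepsilon}\,k\le(1-3\varepsilon)k.\tag{10}$$

Now let $\bar z_i=\zeta_i^2/X_{ii}$ on $Q$, $\bar z_i=1$ on $I$, and $\bar z_i=0$ outside $J$. Then $\bar z\in Z_k$, it equals one on $O_\ell$, and the first three families in (Cuts) hold. They imply $\sum_i\bar x_i^2/\bar z_i\le\operatorname{tr}X=1$, so all constraints of (Leaf) hold as well.

It remains to check the matrix inequality. If $w$ is supported on $Q$, then (5), (6), (8) and the computation in (10) give
$$w^\top Xw\le(1-3\varepsilon)k\sum_iX_{ii}w_i^2.$$
If $w$ is supported on $I$, then $w^\top Xw\le|I|\sum_iX_{ii}w_i^2$, and $|I|\le3\varepsilon k$. For general $w$, split it into these two parts. The triangle inequality for the seminorm $\sqrt{w^\top Xw}$, followed by Cauchy–Schwarz, gives $w^\top Xw\le k\sum_iX_{ii}w_i^2$.

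So $(\bar x,X,\bar z)$ satisfies (Leaf) and (Cuts). With Step 4, this proves the second claim. ∎

## 4. Proofs of Theorems 1 and 3

### 4.1 Proof of Theorem 1

By Theorem 2, it is enough to compute a dual bound that is not much larger than $V$. At each node, the algorithm either finds a good strong pair or branches so as to reduce a variance. Such decrement arguments are familiar from global correlation rounding [2].

**The test.** Given $\beta>0$, the root node is the set of $(x,X,z)$ with
$$X\succeq xx^\top,\quad\operatorname{tr}X=1,\quad z\in Z_k,\quad x_i^2\le X_{ii}z_i\ \ (i\in[n]),\quad\beta\le\langle A,X\rangle\le(1+\varepsilon)\beta.$$
These constraints imply $x\in K$. Every node is a compact convex subset of the root. Empty nodes are discarded. A nonempty node $\mathcal C$ at depth $j$ is processed as follows.

1. Solve the semidefinite program
$$\Phi=\max\{\langle A,\Sigma\rangle:(x,X,z)\in\mathcal C,\ \Sigma\in\mathcal L,\ \Sigma\preceq X-xx^\top\}.$$
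2. If $\Phi\ge(2-(j+7)\varepsilon)\beta$, *accept* $\beta$ and stop.
3. Otherwise, find $\Gamma\succeq0$ with
$$\max_{\mathcal C}\langle\Gamma,X-xx^\top\rangle+\max_{\Sigma\in\mathcal L}\langle A-\Gamma,\Sigma\rangle\le\Phi+\varepsilon\beta.\tag{11}$$
Use Lemma 1 to find $G\succeq0$ and $W$ with $A\preceq\Gamma+G+W$ and $\operatorname{cost}(G,W)\le2\beta$.
4. Apply Lemma 2, with $M=G+W$. For each $p\in P$, create a child by requiring that $p$ be compatible with $x$ and that
$$\langle M,\ X-xp^\top-px^\top+pp^\top\rangle\le3\varepsilon\beta.\tag{12}$$
These constraints are linear in $(x,X)$.

If no node accepts, the test *rejects* $\beta$.

Step 3 solves the Lagrangian dual of step 1. The function $\langle A,\Sigma\rangle+\langle\Gamma,X-xx^\top-\Sigma\rangle$ is continuous and concave on the compact convex set $\mathcal C\times\mathcal L$, and it is affine in $\Gamma\succeq0$. By the minimax theorem [18], the infimum over $\Gamma$ of the left side of (11) is $\Phi$. So $\Gamma$ exists. Both terms on the left of (11) are nonnegative, so each is at most $\Phi+\varepsilon\beta\le2\beta$. This justifies the bound on the cost.

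**Termination.** We claim that every point of a node at depth $j$ satisfies
$$\langle A,X-xx^\top\rangle\le(2-j\varepsilon)\beta.\tag{13}$$
This is clear at the root. Consider a child of a node at depth $j$. By (12) and Lemma 2(b),
$$\langle M,X-xx^\top\rangle\le3\varepsilon\beta-(x-p)^\top M(x-p)\le5\varepsilon\beta.$$
Since $A\preceq\Gamma+M$ and the parent did not accept,
$$\langle A,X-xx^\top\rangle\le\Phi+6\varepsilon\beta<(2-(j+1)\varepsilon)\beta.$$
This proves (13).

Because $\Phi\ge0$, a node branches only if $(j+7)\varepsilon<2$. So the depth is at most $2/\varepsilon$. Each node has at most $(2n+1)^m$ children. The test therefore processes $\exp(O(\delta^{-8}\log n\cdot\log nN))$ nodes, each with $O(n/\varepsilon)$ added constraints.

**Correctness of the test.** Suppose the test accepts, and let $(x,X,z,\Sigma)$ be optimal in step 1. Then $(x,\Sigma)$ is a strong pair, with $d=\operatorname{diag}X$. By (13), its value is
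$$\langle A,X\rangle-\langle A,X-xx^\top\rangle+\Phi\ge(1-7\varepsilon)\beta.$$
So acceptance implies $(1-7\varepsilon)\beta\le V$.

Suppose next that $\beta\le\lambda^k(A)\le(1+\varepsilon)\beta$. Let $y$ be optimal for (SPCA), and let $z$ indicate its support. The root contains $(y,yy^\top,z)$. By Lemma 2(a), whenever a node containing this point branches, one of its children contains it too. Since the depth is bounded, the test must accept.

**The algorithm.** Let $\alpha=\max_iA_{ii}$, so that $\alpha\le\lambda^k(A)\le k\alpha$. Run the test for every $\beta=(1+\varepsilon)^i\alpha\le k\alpha$ with integer $i\ge0$. Let $\beta^*$ be the largest accepted value, and return $U=(1+\varepsilon)\beta^*$.

The grid value just below or equal to $\lambda^k(A)$ is accepted, so $U\ge\lambda^k(A)$. By Theorem 2,
$$U\le\frac{1+\varepsilon}{1-7\varepsilon}\,V\le\frac{1+\varepsilon}{(1-7\varepsilon)(1-40\varepsilon)}\,\mathrm{UB}(\mathcal T)\le(1+\delta)\,\mathrm{UB}(\mathcal T).\qquad\blacksquare$$

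### 4.2 Proof of Theorem 3

The size bounds can be read from the model. The codes are distinct vertices of a cube, so integrality of $w_j$ forces one entry $\pi_{ju}$ to equal one and the others to vanish. Thus $p$ ranges over the points of $P$ that are compatible with $x$.

Since $x,p\in\operatorname{conv}\mathcal A$, we have $|u^\top M(2x-p)|\le C$. So the largest feasible $\xi_{ju}$ is $\pi_{ju}\,u^\top M(2x-p)$. With this choice the objective equals
$$\lambda+x^\top(A-\lambda I)x+3\varepsilon\Lambda-(x-p)^\top M(x-p).$$
Lemma 2 gives $F(\lambda)\le U\le F(\lambda)+5\varepsilon\Lambda$. As $0\le\lambda\le\Lambda\le F(\Lambda)$,
$$\lambda^k(A)\le U\le F(\Lambda)+5\varepsilon\Lambda\le(1+5\varepsilon)F(\Lambda).$$

Let $x$ attain $F(\Lambda)$ and let $\Sigma$ be optimal in (3). Then $(x,(1-\|x\|_2^2)\Sigma)$ is a pair of value $F(\Lambda)$, so $F(\Lambda)\le V_1$. Also $F(\Lambda)\le\lambda^k(A)+\Lambda\le2V$. Both comparisons now follow from Theorem 2, because $(1+5\varepsilon)/(1-40\varepsilon)\le1+\delta/2$. ∎

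## Appendix A. Proofs of Propositions 1 and 2

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$ for the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

*Proof of Proposition 1.* The SDP of [9] maximizes $\langle A,X\rangle$ subject to $X\succeq0$, $\operatorname{tr}X=1$ and $\|X\|_1\le k$. All three constraints are implied by (Leaf), with $E$ the whole sphere and $O=\emptyset$.

The model of [10] maximizes
$$\lambda+\sum_{i\le r}(\lambda_i-\lambda)\xi_i-\sum_{i>r}(\lambda-\lambda_i)(v_i^\top x)^2,$$
where $\lambda_1,\dots,\lambda_r$ are the eigenvalues above $\lambda$. Here $\xi_i$ is the piecewise linear interpolant of $(v_i^\top x)^2$ on $q$ intervals covering $[-\theta_i,\theta_i]$, and $\theta_i\ge\max_{x\in K}v_i^\top x$. Its other constraints hold for every $x\in K$.

Add the two open half-lines outside $[-\theta_i,\theta_i]$ to these intervals. Take one leaf, with $O=\emptyset$, for each way of assigning $v_1^\top y,\dots,v_r^\top y$ to their pieces. A leaf that uses a half-line is infeasible, because (Leaf) forces $x\in K$. In any other leaf, $v_i^\top Xv_i\le\xi_i$ for $i\le r$, and $v_i^\top Xv_i\ge(v_i^\top x)^2$ for all $i$. Since $\langle A,X\rangle=\lambda+\sum_i(\lambda_i-\lambda)v_i^\top Xv_i$, the claim follows. ∎

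*Proof of Proposition 2.* Let $\Sigma$ be feasible in (3), with $t\Sigma\preceq\operatorname{Diag}(z)$. Then
$$\langle A,\Sigma\rangle\le\langle A,\operatorname{Diag}(z)\rangle/t\le\tau_k(\operatorname{diag}A)/t.$$
Since $\lambda_iv_iv_i^\top\preceq A$, we also have $\lambda_iv_i^\top\Sigma v_i\le\lambda_i\tau_k(v_i^2)/t\le\lambda^k(A)/t$. Use this for $i\le r$. The remaining eigenvalues contribute at most $\lambda_{r+1}\operatorname{tr}\Sigma\le\lambda_{r+1}$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Give the constraint $\Sigma\preceq\operatorname{Diag}(z)/t$ a multiplier $G\succeq0$, and give $\|\Sigma\|_1\le\varepsilon^2k$ a multiplier $\gamma\ge0$. The dual function is
$$\tau_k(\operatorname{diag}G)/t+\gamma\varepsilon^2k+\sup_{\Sigma\succeq0}\ \min_{\|W\|_\infty\le\gamma}\langle B-G-W,\Sigma\rangle,$$
with $W$ symmetric. By the minimax theorem, the last term is zero if $B\preceq G+W$ for some such $W$, and it is $+\infty$ otherwise.

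Slater's condition holds with $z_i=k/n$ and $\Sigma$ a small positive multiple of the identity. So there is no duality gap, and the dual optimum is attained. For (3), add a multiplier $\lambda\ge0$ for the trace constraint. ∎

*Proof of Lemma 2.* Let $c_i=(G_{ii}/(2t\beta)+1/k)^{1/2}$. Then $\tau_k(c^2)\le2$, so $\sum_ic_i|x_i|\le\sqrt2$ on $K$. Let $e_i$ be the unit coordinate vectors, and put
$$\mathcal A=\{0\}\cup\{\pm\sqrt2\,e_i/c_i:i\in[n]\}.$$
Then $K\subseteq\operatorname{conv}\mathcal A$, and all $u,u'\in\mathcal A$ satisfy
$$u^\top Gu\le4t\beta,\qquad|u^\top Wu'|\le2k\|W\|_\infty\le4\beta/\varepsilon^2.$$

If $p$ is compatible with $x\in K$, then $x-p\in2\operatorname{conv}\mathcal A$ gives
$$|(x-p)^\top W(x-p)|\le2\varepsilon\beta.\tag{14}$$
Since $G\succeq0$, this proves (b).

For (a), let $p$ be the average of $m$ independent random elements of $\mathcal A$, each with mean $x$. Then
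$$\mathbb E(x-p)^\top G(x-p)\le4t\beta/m\le\varepsilon\beta/2.$$
So $(x-p)^\top G(x-p)\le\varepsilon\beta$ with probability at least $1/2$. By Hoeffding's inequality, each nonzero $u\in\mathcal A$ satisfies
$$\Pr\big[u^\top W(x-p)>\varepsilon\beta\big]\le\exp(-m\varepsilon^6/32)\le1/(8n).$$
As $\mathcal A$ is symmetric, $p$ is compatible with $x$ with probability at least $3/4$. Some $p$ therefore has both properties, and (14) completes the proof. ∎
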